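\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dM}{d_{\mathcal{M}}}

\begin{document}
\title{\bfseries A short proof of the asymptotic optimality of intrinsic local linear Fr\'echet curve prediction in manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the asymptotic optimality of the intrinsic local linear Fr\'echet curve predictor of Ruiz-Medina and Torres-Signes. The weighted Fr\'echet loss is written exactly as an average of the intercepts of chords of a function of one real variable. The result then follows from the error formula for linear interpolation, without expanding any local moment. The bound obtained is non-asymptotic, and one constant serves for all nonnegative kernels of small support. Signed kernels are covered through an explicit cancellation factor. Two examples show that the result fails if the kernels are left unrestricted.
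\end{abstract}

\noindent\textbf{Keywords} Compact Riemannian manifolds; conditional Fr\'echet mean; Jacobi's least-squares identity; local linear regression.

\subsection*{Highlights}
\begin{itemize}
\item Research highlight 1. One exact identity replaces the asymptotic analysis of the local moments and of their quotient.
\item Research highlight 2. For nonnegative kernels, no lower bound on the moment determinant and no condition on the shape of the kernel are needed.
\end{itemize}

\section{Introduction}
A direction recorded through time, such as that of the geomagnetic field along a satellite orbit, is a curve on a sphere. Weighted Fr\'echet means predict such a curve from another one without leaving the manifold. The basic question is whether the weighted loss being minimized is close to the conditional mean-square loss.

For responses in a metric space and a real regressor, this question was answered by Petersen and M\"uller \cite{PM}. Ruiz-Medina and Torres-Signes \cite{RT} consider curve responses and regressors in a compact Riemannian manifold, with local linear weights built from the geodesic distance. Their optimality theorem, Proposition 2 in \cite{RT}, states that the two losses differ by $\mathcal{O}([\mathcal{D}(K_h)/2]^2)$, where $\mathcal{D}(K_h)$ is the diameter of the support of the kernel. The later theory of Im and Jeon \cite{IJ} concerns different weights, built from the logarithm map.

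The argument in \cite{RT} expands three local moments and two conditional local moments, inserts them in a quotient, and refers to \cite{PM} for the required cancellation. The proof given here has two steps. A least-squares line is an average of chords, and every chord already has the desired accuracy. Polar coordinates then reduce the manifold problem to this scalar one.

Both ingredients have a history. The representation of a least-squares fit as an average of exact fits is due to Jacobi \cite{Ja}; see \cite{Be}, and \cite{Fa} for the related setting of moving least squares. Sums over pairs of observations are standard in functional local linear regression \cite{BFV}. Regression on the distance to the target point is studied in \cite{CONS} and \cite{CTY}, and the latter relates the bias to the regularity of the conditional mean given that distance. The use of the volume density in kernel regression on manifolds goes back to \cite{Pe}. The contribution of this note is to combine these ideas into a direct proof.

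The paper is organized as follows. Section \ref{scalar} treats a scalar regressor. Section \ref{back} fixes the notation and assumptions, including those left implicit in \cite{RT}. The theorem is proved in Section \ref{main}, and Section \ref{final} contains some comments. Appendix \ref{app}, which is not used in the proof, shows that restrictions on the kernel cannot be avoided.

\section{Local linear regression for a scalar regressor}
\label{scalar}
Let $R$ be a nonnegative random variable, and let $K$ be a Borel function vanishing outside $[0,\delta]$, with $E|K(R)|<\infty$. Put
\begin{equation}
\mu_j=E[K(R)R^j],\qquad \sigma_0^2=\mu_0\mu_2-\mu_1^2,\qquad
s(r)=\frac{K(r)(\mu_2-\mu_1r)}{\sigma_0^2},
\label{weights}
\end{equation}
where $\sigma_0^2\neq0$, so that the weight $s$ is defined. For an independent copy $R'$ of $R$, set
\begin{equation}
W=K(R)K(R')(R'-R)^2,\qquad \kappa=\frac{E|W|}{|E[W]|}.
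\label{kappa}
\end{equation}
Expanding the square gives $E[W]=2\sigma_0^2$. Note that $\kappa=1$ whenever $K\geq0$.

\begin{lemma}
\label{chord}
For every $\psi\in C^2[0,\delta]$,
\[
\bigl|E[s(R)\psi(R)]-\psi(0)\bigr|\leq\tfrac12\,\kappa\,\delta^2\sup_{[0,\delta]}|\psi''|.
\]
\end{lemma}

\begin{proof}
For $a\neq b$ in $[0,\delta]$, the line through $(a,\psi(a))$ and $(b,\psi(b))$ has intercept $\ell(a,b)=(b\psi(a)-a\psi(b))/(b-a)$. Reading $W\ell(R,R')$ as zero when $W=0$, we have
\begin{align*}
E[W\ell(R,R')]&=E\bigl[K(R)K(R')(R'-R)\bigl(R'\psi(R)-R\psi(R')\bigr)\bigr]\\
&=2\mu_2E[K(R)\psi(R)]-2\mu_1E[K(R)R\psi(R)].
\end{align*}
Division by $E[W]=2\sigma_0^2$ gives Jacobi's identity
\begin{equation}
E[s(R)\psi(R)]=\frac{E[W\ell(R,R')]}{E[W]}.
\label{jacobi}
\end{equation}
By the error formula for linear interpolation, $\psi(0)-\ell(a,b)=\frac12ab\,\psi''(\xi)$ for some $\xi\in[0,\delta]$. Subtract $\psi(0)$ from both sides of (\ref{jacobi}), and use $0\leq ab\leq\delta^2$.
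\end{proof}

\section{Background and assumptions}
\label{back}
Let $\M$ be a compact, connected, smooth Riemannian manifold without boundary, of dimension $d\geq1$, with geodesic distance $\dM$, volume measure $\nu$ and diameter $\Delta$. Let $\rho_0$ be one third of its injectivity radius. For $x\in\M$, denote by $S_x$ the unit sphere of the tangent space at $x$. In the polar coordinates $z=\exp_x(r\theta)$,
\begin{equation}
d\nu(z)=r^{d-1}J_x(r\theta)\,dr\,d\theta,\qquad 0<r\leq\rho_0,\quad\theta\in S_x,
\label{polar}
\end{equation}
where the Jacobian $J_x$ of $\exp_x$ is smooth and positive, and $J_x(0)=1$. By compactness, $J_x$ and its first two derivatives are bounded on the ball of radius $\rho_0$, uniformly in $x$.

Let $\{(X_i,Y_i),\ i\in\mathbb{Z}\}$ be a strictly stationary process of pairs of curves $\mathbb{T}\to\M$, and let $x(\cdot)$ be the regressor curve at which a prediction is wanted. Both the predictor and the theorem of \cite{RT} are pointwise in $t\in\mathbb{T}$. We therefore fix $t$ and write
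\[
X=X_0(t),\qquad Y=Y_0(t),\qquad x=x(t),\qquad R=\dM(X,x).
\]

\subsection{Assumptions}
\begin{itemize}
\item[(A)] Given $Y=y$, the regressor $X$ has a continuous density $g_y$ with respect to $\nu$, and $g_y(z)$ is jointly measurable. There is $B<\infty$ such that, for every $y$ and every unit-speed geodesic $\gamma$, the function $g_y\circ\gamma$ is $C^2$ and $|(g_y\circ\gamma)''|\leq B$. The density $f(z)=E[g_Y(z)]$ of $X$ satisfies $f(x)>0$.
\item[(B)] For each $h$, the kernel $z\mapsto K_h(\dM(z,x))$ is $\nu$-integrable, and $\sigma_0^2\neq0$ in (\ref{weights}) for $K=K_h$.
\end{itemize}
Let $s_h$ and $\kappa_h$ be given by (\ref{weights}) and (\ref{kappa}) for $K=K_h$. Denote by $\delta_h=\sup\{r:K_h(r)\neq0\}$ the radius of the support of the kernel in $\M$, and by $\mathcal{D}(K_h)$ its diameter. Then
\begin{equation}
\delta_h=\mathcal{D}(K_h)/2\qquad\text{if }\delta_h\leq\rho_0,
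\label{diam}
\end{equation}
because the kernel takes the same value at the points $\exp_x(\pm r\theta)$, which are $2r$ apart.

\begin{remark}
Conditions (A) and (B) follow from (vii) and (vi) of \cite{RT}, apart from $f(x)>0$ and $\sigma_0^2\neq0$. These two quantities appear there as denominators. It suffices to have the bound $B$ on the supports of $X$ and $Y$, since for almost every $y$ the density $g_y$ vanishes on the open complement of the support of $X$. The curvature, Lipschitz, ergodicity and concentration hypotheses in (ii)--(v) of \cite{RT} are not needed.
\end{remark}

\section{Intrinsic local linear Fr\'echet curve prediction in $\M$}
\label{main}
For $\omega\in\M$, the weighted and the conditional Fr\'echet losses are
\begin{align*}
L_h(\omega)&=E\bigl[s_h(R)\,\dM^2(Y,\omega)\bigr],\\
L(\omega)&=E\bigl[\dM^2(Y,\omega)\mid X=x\bigr]=\frac{E[\dM^2(Y,\omega)\,g_Y(x)]}{f(x)},
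\end{align*}
where, as in \cite{RT}, the conditional law at $x$ is the one given by Bayes' formula. The intrinsic local linear predictor at time $t$ is a minimizer of $L_h$.

\begin{proposition}
\label{opt}
Under (A) and (B), there are $\rho,C>0$, depending only on $\M$, $B$ and a positive lower bound for $f(x)$, such that
\begin{equation}
\sup_{\omega\in\M}|L_h(\omega)-L(\omega)|\leq C\,\kappa_h\,[\mathcal{D}(K_h)/2]^2
\qquad\text{whenever }\delta_h\leq\rho.
\label{bound}
\end{equation}
In particular, let the supports shrink to $x$ as $h\to\infty$. If the kernels are nonnegative, or more generally if $\kappa_h=\mathcal{O}(1)$, then, uniformly in $\omega$,
\begin{equation}
L_h(\omega)=L(\omega)+\mathcal{O}\bigl([\mathcal{D}(K_h)/2]^2\bigr).
\label{asym}
\end{equation}
\end{proposition}

\begin{proof}
At a minimum point, the density $g_y$ is at most $1/\nu(\M)$ and has zero derivative along every geodesic. Taylor's formula thus gives $0\leq g_y\leq A:=1/\nu(\M)+B\Delta^2/2$. Applied on a geodesic segment of length one, it then gives $|(g_y\circ\gamma)'|\leq A+B/2$. Hence, for a bounded Borel function $u$ on $\M$,
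\[
G_u(r)=\int_{S_x}E\bigl[u(Y)\,g_Y(\exp_x(r\theta))\bigr]J_x(r\theta)\,d\theta,\qquad 0\leq r\leq\rho_0,
\]
can be differentiated twice under the integral signs, and $\|G_u\|_{C^2}\leq C_1\sup|u|$, with $C_1=C_1(\M,B)$. For the constant function $u=1$ we have $G_1(0)=|S_x|f(x)>0$. Therefore $G_1\geq G_1(0)/2$ on $[0,\rho]$, for any $\rho\leq\min\{\rho_0,G_1(0)/(2C_1)\}$.

Take $u=\dM^2(\cdot,\omega)\leq\Delta^2$, and put $\psi=G_u/G_1$ on $[0,\rho]$. Then $\psi(0)=L(\omega)$, and the quotient rule gives $|\psi''|\leq2C$, with $C$ as in the statement. If $\delta_h\leq\rho$, two applications of (\ref{polar}) yield
\[
L_h(\omega)=\int_0^\rho s_h(r)G_u(r)r^{d-1}dr
=\int_0^\rho s_h(r)\psi(r)G_1(r)r^{d-1}dr=E[s_h(R)\psi(R)].
\]
The integrals converge absolutely by (B), since $f\leq A$. Lemma \ref{chord} and (\ref{diam}) now give (\ref{bound}).
\end{proof}

\begin{remark}
Equation (\ref{asym}) is the conclusion of Proposition 2 in \cite{RT}. By (\ref{bound}), every minimizer $m_h$ of $L_h$ satisfies $L(m_h)-\min L\leq2C\kappa_h\delta_h^2$. If $B$ and the lower bound for $f(x)$ can be chosen independently of $t$, so can $C$ and $\rho$.
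\end{remark}

\section{Final comments}
\label{final}
\subsection{Contribution and open research lines}
Identity (\ref{jacobi}) explains why the proof is short. The determinant $\sigma_0^2$ is only the normalizing constant of an average, so for $K_h\geq0$ its size never has to be estimated. The kernel may even concentrate on an arbitrarily thin annulus, where the normalized moment matrix is nearly singular.

The extrinsic predictor of \cite{RT} is a separate construction and is not considered here. Neither is the consistency of the empirical intrinsic predictor under time correlation, which \cite{RT} leaves open.

\subsection{The choice of kernel}
The proof in \cite{RT} uses kernels centered at $x$ with $\mathcal{D}(K_h)\to0$. Two kinds of kernel are mentioned in that paper: compactly supported probability densities, and zonal functions, which may change sign.

\emph{Probability densities.} Here $\kappa_h=1$. Condition (B) is automatic once $\delta_h\leq\rho$, because $R$ has the positive density $r^{d-1}G_1(r)$ on $(0,\rho]$, so that $P(W>0)>0$. Thus (\ref{asym}) holds for every such family with supports shrinking to $x$.

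\emph{Signed kernels.} From (\ref{kappa}),
\[
\kappa_h\leq\frac{\delta_h^2\,(E|K_h(R)|)^2}{2|\sigma_0^2|}.
\]
Hence $\kappa_h$ is bounded whenever $|\sigma_0^2|$ has its natural order $\delta_h^2(E|K_h(R)|)^2$. This is the nondegeneracy used tacitly when moment expansions are divided by $\sigma_0^2$. Appendix \ref{signed} shows that (\ref{asym}) can fail without it.

\emph{Zonal eigenfunctions.} If $K_h$ is taken literally to be the zonal eigenfunction of degree $h$ of the Laplace--Beltrami operator on a sphere, its support is the whole sphere, and $\mathcal{D}(K_h)$ does not tend to zero. Appendix \ref{zonal} shows that (\ref{asym}) is false under that reading, even as an $\mathcal{O}(1)$ bound.

\appendix
\section{Two examples concerning the kernel}
\label{app}
Let $\M$ be the unit sphere of $\mathbb{R}^4$, and fix $x\in\M$. Let $X$ have a smooth density $f$, which is a function $f(r)$ of the distance to $x$, positive for $r<1$ and zero for $r\geq1$. Let $\psi:[0,1]\to(0,1)$ be such that $\psi(\dM(\cdot,x))$ is $C^2$. Given $X$, with probability $\psi(R)$ let $Y$ be uniform on the geodesic sphere of radius one about $x$, and otherwise let $Y=x$. Take the curves constant in $t$, and independent and identically distributed in $i$.

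The densities $g_y$ are proportional to $f\psi$ or to $f(1-\psi)$, so (A) holds. A probability measure supported in an open ball of radius less than $\pi/2$ on the unit sphere has a unique Fr\'echet mean, which lies in that ball \cite[Theorem 2.1]{Af}. By rotational symmetry, both $X$ and $Y$ therefore have Fr\'echet mean $x$. It follows that all of conditions (i)--(vii) of \cite{RT} hold for bounded kernels. Moreover,
\[
L_h(x)=E[s_h(R)\psi(R)],\qquad L(x)=\psi(0).
\]

\subsection{Signed kernels with shrinking support}
\label{signed}
Take $\psi(r)=(1+r^2)/3$ and $h\geq1$. The Gram matrix of $1,r,r^2,r^3$, for the law of $R$ restricted to $[0,1/h]$, is invertible. So there is a kernel $K_h$, polynomial on $[0,1/h]$ and zero elsewhere, with $(\mu_0,\mu_1,\mu_2,\mu_3)=(1,1,2,-h)$. Then $\sigma_0^2=1$ and $s_h(r)=(2-r)K_h(r)$. Hence $L_h(x)=(5+h)/3\to\infty$, although $\mathcal{D}(K_h)\to0$.

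\subsection{Zonal eigenfunctions}
\label{zonal}
Up to a factor that does not affect $s_h$, the zonal eigenfunction of degree $h$ is $K_h(r)=\sin(nr)/\sin r$, with $n=h+1$. The function $\varphi(r)=4\pi f(r)\sin r$ extends to a smooth odd function on $\mathbb{R}$, supported in $[-1,1]$, with $\varphi'(0)>0$, and
\[
\mu_j=\int_0^1r^j\varphi(r)\sin(nr)\,dr.
\]
For $j=0,2$ the integrand is even. Thus $\mu_0$ and $\mu_2$ are Fourier integrals over $\mathbb{R}$ of smooth compactly supported functions, and are $\mathcal{O}(n^{-N})$ for every $N$. Four integrations by parts give $\mu_1=-2\varphi'(0)n^{-3}+\mathcal{O}(n^{-4})$. Hence $\sigma_0^2\sim-\mu_1^2$, and the weights are defined for large $h$.

Let $\chi\geq0$ be smooth, with compact support in $(0,1)$ and integral one. Put
\[
\eta(r)=\chi(r)\sum_{k\geq1}2^{-5k/2}\sin(2^kr),\qquad
\psi(r)=\frac12+\frac{\varepsilon\,\eta(r)}{r\varphi(r)},
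\]
with $\psi=1/2$ outside the support of $\chi$. Both functions are $C^2$, and $0<\psi<1$ for small $\varepsilon>0$. Since $E[s_h(R)]=1$,
\[
L_h(x)-L(x)=\frac{\varepsilon}{\sigma_0^2}\left[\mu_2\int_0^1\frac{\eta(r)}{r}\sin(nr)\,dr-\mu_1\int_0^1\eta(r)\sin(nr)\,dr\right].
\]
For $n=2^m$ the last integral equals $\frac12n^{-5/2}+\mathcal{O}(n^{-N})$, because $\chi$ is smooth and every nonzero frequency $2^k\pm n$ has modulus at least $n/2$. Along this sequence,
\[
L_h(x)-L(x)\sim-\frac{\varepsilon\,n^{1/2}}{4\varphi'(0)}\longrightarrow-\infty,
\]
while $\mathcal{D}(K_h)=\pi$.

\begin{thebibliography}{99}
\bibitem{Af} B. Afsari (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. \emph{Proc. Amer. Math. Soc.} 139, 655--673.
\bibitem{BFV} J. Barrientos-Marin, F. Ferraty and P. Vieu (2010). Locally modelled regression and functional data. \emph{J. Nonparametr. Stat.} 22, 617--632.
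\bibitem{Be} M. Berman (1988). A theorem of Jacobi and its generalization. \emph{Biometrika} 75, 779--783.
\bibitem{CONS} R. Cao, A. Okuno, K. Nakagawa and H. Shimodaira. Improving nonparametric classification via local radial regression with an application to stock prediction. arXiv:2112.13951.
\bibitem{CTY} M.D. Cattaneo, R. Titiunik and R.R. Yu (2025). Estimation and inference in boundary discontinuity designs: distance-based methods. arXiv:2510.26051.
\bibitem{Fa} R. Farwig (1986). Multivariate interpolation of arbitrarily spaced data by moving least squares methods. \emph{J. Comput. Appl. Math.} 16, 79--93.
\bibitem{IJ} C.J. Im and J.M. Jeon (2026). Local Fr\'echet regression with Riemannian predictors. arXiv:2607.24293.
\bibitem{Ja} C.G.J. Jacobi (1841). De formatione et proprietatibus determinantium. \emph{J. Reine Angew. Math.} 22, 285--318.
\bibitem{Pe} B. Pelletier (2006). Non-parametric regression estimation on closed Riemannian manifolds. \emph{J. Nonparametr. Stat.} 18, 57--67.
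\bibitem{PM} A. Petersen and H.-G. M\"uller (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 691--719.
\bibitem{RT} M.D. Ruiz-Medina and A. Torres-Signes (2025). Local Fr\'echet functional regression in manifolds from time-correlated bivariate curve data. arXiv:2505.05168.
\end{thebibliography}
\end{document}
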